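\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=90pt]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{con}{Condition}[section]

\title{Consistent Model Selection of Discrete Bayesian Networks\\ from Incomplete Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selection of a discrete Bayesian network from an incomplete sample $D_n$ by the score
$$
S(G|D_n)=l(G|D_n)-\lambda_n h(G)
$$
is considered, where $l$ is the node-average log-likelihood, $h$ measures complexity and $\lambda_n\to0$. A theorem of Balov states that an identifiable network is recovered if $\sqrt n\lambda_n\to\infty$, that $n\lambda_n\to\infty$ is enough for complete data, and that the first rate is necessary for data missing completely at random.

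All three claims are derived here from one Taylor expansion, without auxiliary lemmas or positivity assumptions. As published, the necessity claim has an exception, caused by uniformly distributed nodes. A 2-node counterexample is given, and the models for which the rate is necessary are characterized exactly.
\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62F12; secondary 62H12.

\noindent{\bf Keywords:} Bayesian networks, model selection, node-average log-likelihood, missing data, delta method.

\tableofcontents

\section{Introduction}

The structure of a Bayesian network is commonly learned by maximizing a log-likelihood minus a complexity penalty. For complete data, the consistency of this method goes back to Haughton \cite{haughton}. For incomplete data, Balov \cite{balov} proposed to average the log-likelihood of each node over the records in which that node and its parents are observed. The sum of these averages is the node-average log-likelihood (NAL). His main result, \cite[Theorem 4.1]{balov}, says that missing values raise the critical size of the penalty from $n^{-1}$ to $n^{-1/2}$. In particular, the BIC penalty $\lambda_n=0.5\log(n)/n$ is in general too small.

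The difficulty is that competing graphs are scored on different random subsamples. The original proof expands the likelihood cell by cell, once for each of the two rates. For the necessity claim it adds an expansion at the maximum likelihood estimator and a central limit theorem for random subsamples \cite[Lemma 7.4]{balov}, obtained from the Lindeberg--Feller theorem. The only other proof known to us is that of Bodewes and Scutari \cite{bs20,bs21}, which also covers conditional Gaussian networks. In \cite{bs21} it uses five lemmas and three regularity conditions to pass from estimated to true parameters, and then invokes Balov's subsample theorem. It assumes throughout that the data are missing completely at random, and the regularity conditions are verified for strictly positive probability tables.

This paper makes two contributions. First, we give a proof in which no subsamples or parameter estimates appear. The NAL difference of two graphs is a fixed smooth function of a single multinomial vector, the empirical distribution of the values \emph{together with} their missingness indicators. We expand this function once. Its linear term is $O_p(n^{-1/2})$, which is the first claim. For complete data the true distribution minimizes the function, so the linear term vanishes, which is the second. When the linear term does not vanish, the ordinary central limit theorem gives the third. Second, we find that the linear term can vanish under the published hypotheses of the third claim, and that the claim is then false. We supply the missing hypothesis and determine what happens without it.

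The tools are classical. The expansion is the delta method \cite[Chapter 3]{vaart}, applied to empirical entropy already by Basharin \cite{basharin}, and its degeneracy at the uniform distribution is well known. So is the vanishing of the gradient of conditional mutual information under conditional independence; see, for example, \cite{lazecka}. The alternative between the rates $n^{-1/2}$ and $n^{-1}$ for likelihood ratios is found in Vuong \cite{vuong}, and its consequences for penalties in Sin and White \cite{sinwhite}. We borrow these ideas, but the proof of the theorem relies only on Taylor's theorem, the inequalities of Markov and Jensen, and the central limit theorem for i.i.d.\ bounded variables.

Sections \ref{sec:form} and \ref{sec:sel} recall the setting of \cite{balov}. Section \ref{sec:cons} states the results and Section \ref{sec:ex} gives the counterexample. After a brief conclusion, the proofs are given in Section \ref{sec:proofs}.

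\section{Problem formulation}\label{sec:form}

\subsection{Basic definitions}

Let ${\bf X}=(X_i)_{i=1}^N$ be a random vector with finitely many states. A directed acyclic graph (DAG) $G$ on ${\bf X}$ is given by its parent sets $Pa_i$. We write $G_1\subseteq G_2$ for inclusion of edge sets and $G_1\subset G_2$ for strict inclusion. The true model is a discrete Bayesian network $(G_0,P_0)$ with parent sets $Pa_i^0$. Thus the law $P_0$ of ${\bf X}$ has the local Markov property (LMP) for $G_0$ and for no proper subgraph of it. The LMP says that, given $Pa_i^0$, the variable $X_i$ is independent of its non-descendants.

Let $Z_i\in\{0,1\}$ indicate that $X_i$ is observed, and let $Z_A$ be the product of these indicators over a set $A$ of nodes. The sample $D_n$ is the observed part of $n$ independent copies of $({\bf X},{\bf Z})$. The data are missing completely at random (MCAR) if ${\bf Z}$ is independent of ${\bf X}$. This is assumed only where stated. For a DAG $G$ put
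$$
W_i=Z_iZ_{Pa_i},\qquad \theta_i=P(W_i=1),
$$
and write $W_i^0$ and $\theta_i^0$ for the same objects in $G_0$.

\subsection{Node-average log-likelihood}

Let $n_{i,kj}$ count the records with $W_i=1$, $X_i=k$ and $Pa_i=j$. Put $n_{i,j}=\sum_kn_{i,kj}$ and $n_i=\sum_jn_{i,j}$. The NAL of $G$ and its population version are
\begin{equation}\label{eq:nal}
l(G|D_n)=\sum_{i=1}^N\sum_{j,k}\frac{n_{i,kj}}{n_i}\log\frac{n_{i,kj}}{n_{i,j}},
\qquad
l(G|G_0)=\sum_{i=1}^N\sum_{j,k}\theta_{i,j}\theta_{i,kj}\log\theta_{i,kj},
\end{equation}
where $\theta_{i,j}=P(Pa_i=j|W_i=1)$ and $\theta_{i,kj}=P(X_i=k|Pa_i=j,W_i=1)$. Cells of count zero, or of probability zero, are omitted from all such sums.

\section{Model selection}\label{sec:sel}

\subsection{Identifiability}

Fix a set $\mathcal G$ of DAGs on ${\bf X}$ that contains $G_0$. The following restates \cite[Definition 3.1]{balov}.

\begin{deff}
$G_0$ is identifiable in $\mathcal G$ if $l(G|G_0)\le l(G_0|G_0)$ for all $G\in\mathcal G$, and equality implies $G_0\subseteq G$.
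\end{deff}

\subsection{Scoring functions}

Let $h$ be a positive function on $\mathcal G$ with $h(G_1)<h(G_2)$ whenever $G_1\subset G_2$, and let $\lambda_n>0$. The estimator $\hat G$ is any maximizer over $\mathcal G$ of
\begin{equation}\label{eq:score}
S(G|D_n)=l(G|D_n)-\lambda_nh(G).
\end{equation}
It is called consistent if $P(\hat G=G_0)\to1$, and inconsistent otherwise.

\section{Estimation consistency}\label{sec:cons}

Let $\beta(\mathcal G)$ be the least positive $\theta_i$ over all nodes of all graphs in $\mathcal G$. Complete data have $\beta(\mathcal G)=1$. The necessity claim requires a competitor of $G_0$ that loses some, but not all, of the records available at one node. This is Condition 4.1 of \cite{balov}.

\begin{con}\label{con:main}
Some $G\in\mathcal G$ with $G_0\subset G$ differs from $G_0$ only in the parents of one node $X_i$, and $0<\theta_i<\theta_i^0$ at this node.
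\end{con}

Consider the random variables
$$
f_i=\log P_0(X_i|Pa_i^0).
$$
We call $X_i$ \emph{flat} if $f_i$ is almost surely constant. This means that, given any possible state of its parents, $X_i$ is uniform on a set whose size does not depend on that state. If $P_0$ is strictly positive, the flat nodes are just the uniformly distributed nodes without parents.

\begin{thm}\label{th:main}
Suppose that $G_0$ is identifiable in $\mathcal G$ and $\lambda_n\to0$.
\begin{enumerate}
\item[(i)] If $\sqrt n\lambda_n\to\infty$, then $\hat G$ is consistent.
\item[(ii)] If $\beta(\mathcal G)=1$ and $n\lambda_n\to\infty$, then $\hat G$ is consistent.
\item[(iii)] If ${\bf Z}$ is MCAR, Condition \ref{con:main} holds at a node that is not flat, and $\liminf\sqrt n\lambda_n<\infty$, then $\hat G$ is inconsistent.
\end{enumerate}
\end{thm}

Parts (i) and (ii) have the full generality of \cite[Theorem 4.1]{balov}. In particular, (i) allows any missing data mechanism, and all parts allow zero probabilities. Part (iii) differs from the published statement by the words ``at a node that is not flat''. Without them it is false, as Section \ref{sec:ex} shows. The original proof also needs $\operatorname{Var}f_i>0$ and attributes it to identifiability, which does not imply it.

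The same method settles the case of flat nodes. For $G\supset G_0$ define
\begin{equation}\label{eq:V}
V_G=\sum_{i=1}^N\Big(\frac{W_i}{\theta_i}-\frac{W_i^0}{\theta_i^0}\Big)(f_i-Ef_i),
\end{equation}
where $0/0$ is read as $0$.

\begin{pro}\label{pro:sharp}
Suppose that ${\bf Z}$ is MCAR, $G_0$ is identifiable in $\mathcal G$ and $\lambda_n\to0$.
\begin{enumerate}
\item[(i)] If $P(V_G\ne0)>0$ for some $G\in\mathcal G$ with $G\supset G_0$, then $\hat G$ is consistent if and only if $\sqrt n\lambda_n\to\infty$.
\item[(ii)] Otherwise, $n\lambda_n\to\infty$ is sufficient for consistency. It is also necessary if Condition \ref{con:main} holds at a node $X_i$ that is not almost surely a function of $Pa_i^0$.
\end{enumerate}
\end{pro}

Thus the rate $\sqrt n\lambda_n\to\infty$ is necessary exactly in case (i). At a node that is a function of its parents, Condition \ref{con:main} carries no information. The graph it provides has the same NAL as $G_0$ in every sample and a larger penalty, so it is never selected. The proposition is not used in the proof of the theorem.

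\section{A 2-node network}\label{sec:ex}

We take the example of \cite[Section 5.1]{balov} and make its marginals uniform. Let $X_1$ and $X_2$ be independent and uniform on $\{0,1\}$. Let $Z_2=1$, and let $Z_1$ be independent of ${\bf X}$ with $P(Z_1=1)=\beta\in(0,1)$. The set $\mathcal G$ consists of the empty graph $G_0$ and the graph $G_1$ with the edge $X_1\to X_2$. Both have population NAL $-2\log2$, so $G_0$ is identifiable. Condition \ref{con:main} holds at $X_2$.

In $G_1$, let $t_j=n_{2,1j}/n_{2,j}$ for $j=0,1$. These ratios are defined with probability tending to one, because $n_{2,j}/n\to\beta/2$. The two graphs have the same term at $X_1$, and the term of $G_0$ at $X_2$ is at least $-\log2$. Using $\log u\le u-1$, we obtain
$$
l(G_1|D_n)-l(G_0|D_n)
\le\sum_j\frac{n_{2,j}}{n_2}\big[t_j\log(2t_j)+(1-t_j)\log(2-2t_j)\big]
\le\sum_j(2t_j-1)^2 .
$$
Given $n_{2,j}$, the $j$-th square has mean $1/n_{2,j}$, so the right-hand side is $O_p(n^{-1})$. Hence $\hat G$ is consistent whenever $n\lambda_n\to\infty$. This includes BIC, for which $\sqrt n\lambda_n\to0$, contrary to \cite[Theorem 4.1(iii)]{balov}. The example also applies to \cite[Theorem 1(iii)]{bs21}, where the variance of the node log-likelihood is required to be finite but not to be positive.

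\section{Conclusion}

Once the missingness indicators are counted as part of each record, the NAL is a smooth function of one multinomial vector. The penalty needed to reject an overfitted graph then depends on whether a gradient vanishes. It does for complete data, and under MCAR it is given by \eqref{eq:V}. The argument uses the finiteness of the state space, so it does not replace that of \cite{bs21} for networks with Gaussian nodes.

\section{Proofs}\label{sec:proofs}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
Let $\Omega$ be the finite set of values that $({\bf X},{\bf Z})$ takes with positive probability. Let $\pi\in\mathbb R^\Omega$ be its law and $\pi_n$ the empirical law of the $n$ copies. We identify vectors in $\mathbb R^\Omega$ with functions of $({\bf X},{\bf Z})$.

For a DAG $G$ and $p\in[0,\infty)^\Omega$, let $p_{i,kj}$ be the $p$-mass of the event $\{W_i=1,X_i=k,Pa_i=j\}$. Put $p_{i,j}=\sum_kp_{i,kj}$, $p_i=\sum_jp_{i,j}$ and
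$$
F_{G,i}(p)=\sum_{j,k}\frac{p_{i,kj}}{p_i}\log\frac{p_{i,kj}}{p_{i,j}},
\qquad
\Delta_G=\sum_{i=1}^N(F_{G,i}-F_{G_0,i}).
$$
By \eqref{eq:nal}, $\Delta_G(\pi_n)=l(G|D_n)-l(G_0|D_n)$ and $\Delta_G(\pi)=l(G|G_0)-l(G_0|G_0)$.

The open set $U=(0,\infty)^\Omega$ contains $\pi$. On $U$, each $p_{i,kj}$ is either always zero or always positive, so $\Delta_G$ is smooth there. Also $\|\pi_n-\pi\|=O_p(n^{-1/2})$, because
$$
E\|\pi_n-\pi\|^2=\frac1n\sum_{\omega}\pi(\omega)(1-\pi(\omega))\le\frac1n .
$$
With $\psi_G=\nabla\Delta_G(\pi)$ and $c_G=h(G)-h(G_0)$, Taylor's theorem on a ball around $\pi$ gives
\begin{equation}\label{eq:key}
S(G|D_n)-S(G_0|D_n)=\Delta_G(\pi)+\langle\psi_G,\pi_n-\pi\rangle+O_p(n^{-1})-c_G\lambda_n .
\end{equation}

Since $\mathcal G$ is finite, consistency follows if, for each $G\ne G_0$, this difference is negative with probability tending to one. That is so when $\Delta_G(\pi)<0$, as all the other terms tend to zero in probability. By identifiability, the remaining graphs satisfy
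\begin{equation}\label{eq:tie}
\Delta_G(\pi)=0,\qquad G_0\subset G,\qquad c_G>0 .
\end{equation}

\medskip\noindent{\bf Part (i)}

Assume \eqref{eq:tie}. The two random terms in \eqref{eq:key} are $O_p(n^{-1/2})=o_p(\lambda_n)$, so the term $-c_G\lambda_n$ dominates.

\medskip\noindent{\bf Part (ii)}

Assume \eqref{eq:tie}. We check that $F_{G,i}\ge F_{G_0,i}$ on $U$. Since $\beta(\mathcal G)=1$, each $W_i$ is constant on $\Omega$. If $W_i=0$, then $F_{G,i}=0\ge F_{G_0,i}$. If $W_i=1$, then $W_i^0=1$ too. Write the states of $Pa_i$ as pairs $jm$, where $j$ is a state of $Pa_i^0$. Jensen's inequality for $t\log t$, with weights $p_{i,jm}/p_{i,j}$, gives
$$
\sum_mp_{i,kjm}\log\frac{p_{i,kjm}}{p_{i,jm}}\ \ge\ p_{i,kj}\log\frac{p_{i,kj}}{p_{i,j}},
$$
with the masses of $G$ on the left and those of $G_0$ on the right. Sum over $j,k$ and divide by the common total $p_i$.

Thus $\Delta_G\ge0=\Delta_G(\pi)$ on $U$. The gradient vanishes at an interior minimum, so $\psi_G=0$. The only random term left in \eqref{eq:key} is $O_p(n^{-1})=o_p(\lambda_n)$, and $-c_G\lambda_n$ dominates again.

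\medskip\noindent{\bf Part (iii)}

We compute the gradient at a node with $\theta_i>0$ from
$$
p_iF_{G,i}(p)=\sum_{j,k}p_{i,kj}\log p_{i,kj}-\sum_jp_{i,j}\log p_{i,j}.
$$
If $W_i(\omega)=0$, the coordinate $p(\omega)$ does not occur. Otherwise it occurs in $p_i$ and in one term of each sum, and differentiation gives
$$
F_{G,i}+p_i\,\frac{\partial F_{G,i}}{\partial p(\omega)}=\log\frac{p_{i,kj}}{p_{i,j}},
$$
where $k$ and $j$ are the states of $X_i$ and $Pa_i$ in $\omega$.

Let $G\supseteq G_0$. Since $G$ is acyclic, $Pa_i$ contains no descendant of $X_i$ in $G_0$. By MCAR and the LMP, the last logarithm therefore equals $f_i(\omega)$ at $p=\pi$. Hence
\begin{equation}\label{eq:grad}
F_{G,i}(\pi)=E(f_i|W_i=1)=Ef_i,\qquad \nabla F_{G,i}(\pi)=\frac{W_i}{\theta_i}(f_i-Ef_i).
\end{equation}

Now take $G$ and $i$ from Condition \ref{con:main}. Applying \eqref{eq:grad} to $G$ and to $G_0$ gives $\Delta_G(\pi)=0$ and
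$$
\psi_G=\Big(\frac{W_i}{\theta_i}-\frac{W_i^0}{\theta_i^0}\Big)(f_i-Ef_i).
$$
The two factors are independent and centered. The first equals $-1/\theta_i^0$ with probability $\theta_i^0-\theta_i>0$, and the second is not identically zero because $X_i$ is not flat. So $\psi_G$ has mean zero and variance $\sigma^2>0$.

The linear term in \eqref{eq:key} is the average of $n$ independent copies of $\psi_G$. Choose a subsequence along which $\sqrt n\lambda_n\to\lambda<\infty$. Along it, by the central limit theorem,
$$
\sqrt n\,\big(S(G|D_n)-S(G_0|D_n)\big)\to_d\mathcal N(-c_G\lambda,\sigma^2).
$$
The limit is positive with positive probability, so $P(\hat G\ne G_0)$ does not tend to zero.
\end{proof}

\begin{rem}
Parts (i) and (ii) do not use the LMP, so their comparisons remain valid with any maximizer of the population NAL in place of $G_0$. Even without identifiability, $\hat G$ is therefore an inclusion-minimal maximizer with probability tending to one. If all such maximizers are Markov equivalent to $G_0$, which is how \cite{balov} defines identifiability of the equivalence class, then (i) and (ii) hold for that class. Part (iii) concerns the graph $G_0$ itself.
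\end{rem}

\begin{proof}[{\bf Proof of Proposition \ref{pro:sharp}}]
Let $G\in\mathcal G$ and $G\supset G_0$. At a node with $\theta_i=0$ we have $F_{G,i}=0\ge F_{G_0,i}$ identically. Together with \eqref{eq:grad}, this shows that $\psi_G=V_G$ and $\Delta_G(\pi)\ge0$. By identifiability, \eqref{eq:tie} holds.

\medskip\noindent{\bf Part (i)}

Sufficiency is Theorem \ref{th:main}(i). By MCAR, $EV_G=0$, so a nonzero $V_G$ has positive variance. The last paragraph of the proof of the theorem then gives necessity.

\medskip\noindent{\bf Part (ii)}

Here $\psi_G=0$ for every $G$ satisfying \eqref{eq:tie}, so sufficiency follows from \eqref{eq:key}.

For necessity, take $G$ and $i$ as in the statement. Since $\psi_G=0$, the variable $f_i$ is constant. Let $Q$ be the quadratic term in the Taylor expansion of $\Delta_G$ at $\pi$. By the multivariate central limit theorem, $n\Delta_G(\pi_n)\to_dQ(\xi)$, where $\xi$ is a centered normal vector with covariance $\operatorname{diag}(\pi)-\pi\pi^T$. The support of $\xi$ is the hyperplane $H$ of vectors with sum zero.

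We find $v\in H$ with $Q(v)>0$. As $X_i$ is not a function of $Pa_i^0$, there is a state $k$ for which
$$
g=1_{\{X_i=k\}}-P_0(X_i=k|Pa_i^0)
$$
has $Eg^2>0$. By the LMP, $E(g|Pa_i)=0$. Put $v(\omega)=\pi(\omega)W_i(\omega)g(\omega)$, which lies in $H$ by MCAR, and put $a=\theta_i/\theta_i^0\in(0,1)$.

Under $\pi+tv$, for small $t$, the law of ${\bf X}$ given $W_i=1$ is $(1+tg)P_0$, and its law given $W_i^0=1$ is $(1+atg)P_0$. Multiplying $P_0$ by $1+sg$ preserves the law of $Pa_i$, and so multiplies the conditional probability of $X_i$, given either parent set, by $1+sg$. The node term becomes
$$
E\big[(1+sg)(f_i+\log(1+sg))\big]=f_i+\tfrac12s^2Eg^2+O(s^3).
$$
Taking $s=t$ for $G$ and $s=at$ for $G_0$, we get $Q(v)=\frac12(1-a^2)Eg^2>0$.

For every $M$, the open set $\{Q>M\}$ contains a multiple of $v$ and so meets $H$. Therefore
$$
\liminf_{n\to\infty}P\big(n\Delta_G(\pi_n)>M\big)\ge P\big(Q(\xi)>M\big)>0 .
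$$
If $\liminf n\lambda_n<\infty$, choose $M>c_G\liminf n\lambda_n$. Along a subsequence, $G$ then has a higher score than $G_0$ with probability bounded away from zero.
\end{proof}

\begin{thebibliography}{9}

\bibitem{balov}
Balov, N. (2013). Consistent model selection of discrete Bayesian networks from incomplete data. {\it Electron. J. Stat.} {\bf 7} 1047--1077. Numbering follows arXiv:1105.4507.

\bibitem{basharin}
Basharin, G. P. (1959). On a statistical estimate for the entropy of a sequence of independent random variables. {\it Theory Probab. Appl.} {\bf 4} 333--336.

\bibitem{bs20}
Bodewes, T. and Scutari, M. (2020). Identifiability and consistency of Bayesian network structure learning from incomplete data. {\it Proc. 10th International Conference on Probabilistic Graphical Models}, PMLR {\bf 138} 29--40.

\bibitem{bs21}
Bodewes, T. and Scutari, M. (2021). Learning Bayesian networks from incomplete data with the node-average likelihood. {\it Internat. J. Approx. Reason.} {\bf 138} 145--160. Numbering follows arXiv:2004.14441.

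\bibitem{haughton}
Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. {\it Ann. Statist.} {\bf 16} 342--355.

\bibitem{lazecka}
{\L}az\k{e}cka, M., Ko{\l}odziejek, B. and Mielniczuk, J. (2022). Analysis of conditional randomisation and permutation schemes with application to conditional independence testing. arXiv:2210.01516.

\bibitem{sinwhite}
Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. {\it J. Econometrics} {\bf 71} 207--225.

\bibitem{vaart}
van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\bibitem{vuong}
Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. {\it Econometrica} {\bf 57} 307--333.

\end{thebibliography}

\end{document}
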